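\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{mathpazo,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cK}{\mathcal K}
\newcommand{\cV}{\mathcal V}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\tr}{tr}

\title{How Many Coalitions Does a Market Need?\\ Heterogeneity and the Informational Burden of the Core}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many coalitions must be monitored to tell whether an allocation is in the core? Liu showed that $n+1$ suffice in Shapley's two-type replica economy with $n\ge6$ agents, so that nobody needs to know about more than two, and asked what happens in more general economies. We answer this question, up to constant factors, for large random exchange economies with a fixed number $L\ge2$ of goods. Agents are drawn independently from a regular distribution, preferences are smooth, and endowments have Lipschitz densities with compact interior support. With probability tending to one, the smallest family of coalitions that blocks every noncore allocation has size of order $n^{(L+3)/4}$. Under the best assignment of these coalitions to their members, the largest individual burden is of order $n^{(L-1)/4}$. Moreover, on the order of $n^{(L+3)/4}$ coalitions, each containing about half of the population, belong to every sufficient family. Exact recovery of the core in such economies therefore takes only polynomially many facts, but these facts are neither local nor bounded in number per person. We also show that, when $4$ divides $n$, changing the type of one agent in Shapley's economy raises the burden to at least a constant multiple of $2^n/n$.
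\end{abstract}

\tableofcontents

\begin{quote}\small
``The most significant fact about this system is the economy of knowledge with which it operates, or how little the individual participants need to know in order to be able to take the right action.''

\hfill F. A. Hayek, ``The Use of Knowledge in Society'' (1945)
\end{quote}

\section{Introduction}

An allocation is in the core if no group of traders can do better on its own. In a market of $n$ people this is a statement about $2^n-1$ groups, and nobody can be informed about more than a tiny fraction of them. If stability is to rest on objections that individuals are able to raise, most of these groups must be redundant. How many are not?

Liu (2018) made this question precise. A family of coalitions is an \emph{informational covering} if every feasible allocation outside the core is blocked by one of its members. The \emph{minimum informational burden} $\mu$ is the size of the smallest covering. Liu computed it for Shapley's (1975) replica economy, which has two goods, two equally numerous types and a common homothetic preference. For $n\ge6$ the answer is $n+1$. A sparse network of small groups and two almost-grand coalitions suffice, and no agent has to know about more than two coalitions. This suggests that a market can grow without demanding more knowledge of its participants. Liu left open whether that is true beyond the example.

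This paper determines the burden when agents all differ from one another. Fix the number $L\ge2$ of goods, and draw $n$ agents independently from a distribution of tastes and endowments. We assume smooth preferences, smoothly dispersed interior endowments and a regular limit economy (A1--A3 below). Utility need not be transferable, and equilibrium need not be unique. Theorem~\ref{th:main} shows that, with probability tending to one,
\[
c\,n^{(L+3)/4}\ \le\ \mu(E_n)\ \le\ C\,n^{(L+3)/4}.
\]
The constants depend on the distribution. The exponent depends only on the number of goods.

The upper bound says that a polynomial list of coalitions replaces the exponential one without any error. This is not a property of all economies: Proposition~\ref{prop:switch} shows that changing the type of a single agent in Shapley's economy can make the burden exponential. The lower bound says that individual knowledge must nevertheless grow with the market, like $n^{1/4}$ with two goods and like $n$ with five. It also says that this knowledge cannot be local. The coalitions that give the lower bound belong to every covering, and each contains about half of the population.

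Where does the exponent come from? A coalition whose equilibrium net trades nearly cancel is nearly self-sufficient. Its cost of leaving the market is quadratic in its residual trade, and it objects when the allocation taxes it by more than this cost. Rank coalitions by residual trade. Net trades have $d=L-1$ dimensions, so in suitable units the $j$th coalition has residual $j^{1/d}$ and cost $j^{2/d}$. The first $Cn$ coalitions confine the vector of individual taxes to a ball of radius about $n^{2/d}$, apart from $d$ directions that mimic a change of prices. A vector in this ball can tax a chosen half of the population by $\sqrt n$ times that radius. Coalition $j$ should therefore matter as long as
\[
j^{2/d}\lesssim n^{1/2}\,n^{2/d},\qquad\text{that is,}\qquad j\lesssim n^{1+d/4}.
\]
This reasoning treats the memberships of the nearly self-sufficient coalitions as independent random sets. In fact they all solve the same subset-sum problem, whose data depend on the equilibrium. The main work of the paper is to prove that they have the two geometric properties of independent sets that the reasoning needs.

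Two qualifications apply. First, like Liu's, our measure concerns \emph{exact} recovery of the core. Our proof shows that $O(n)$ coalitions already force an allocation exponentially close to a competitive one, and the remaining coalitions decide membership within that small neighborhood. Second, the covering depends on the realized economy. We count the facts that must be known and make no claim that they are easy to find.

Section~\ref{sec:model} gives the definitions, and Section~\ref{sec:example} presents the exponential example. Section~\ref{sec:geometry} describes the nearly self-sufficient coalitions. Section~\ref{sec:main} states the main theorem. All proofs are in the Appendix.

\subsection{Contribution and Related Literature}

\paragraph{Informational burden and redundant coalitions.}
The closest work is Liu (2018), to which we owe the question, the measure $\mu$ and its interpretation through individually justified objections. Redundant coalitions have also been studied for computing cooperative solutions, for example by Granot, Granot and Zhu (1998). We know of no earlier result giving the order of $\mu$ for a general class of heterogeneous exchange economies.

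\paragraph{Restricted blocking and approximate stability.}
Small coalitions suffice in atomless economies (Schmeidler, 1972), and coalitions of bounded size enforce approximate equilibrium in large finite ones (Mas-Colell, 1979; Barman and Echenique, 2019). Efficient allocations far from equilibrium are blocked by about half of all coalitions (Mas-Colell, 1978; see also Greenberg, Weber and Yamazaki, 2007). Sampling coalitions yields probabilistic relaxations of the core (Yan and Procaccia, 2021). These results concern limits or approximations. In the economies studied here, exact recovery requires specific coalitions of size about $n/2$.

\paragraph{Core convergence.}
Following Debreu and Scarf (1963), convergence at rate $1/n$ in regular smooth economies was established by Debreu (1975), Grodal (1975) and Cheng (1981). Anderson (1987) obtained a quadratic rate for the competitive gap. Our Proposition~\ref{prop:block} and Lemmas~\ref{lem:basic}--\ref{lem:regular} are variants of arguments from this literature, and the use of coalitions of all but one agent recalls Ostroy's (1980) no-surplus condition. As far as we know, the idea that the arithmetic of net trades affects the size of the core originates in unpublished work of Geller, reported by Anderson (1992).

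\paragraph{Random number partitioning.}
The smallest signed sums of random numbers were analyzed by Karmarkar, Karp, Lueker and Odlyzko (1986), and those of random vectors by Costello (2009) and Turner, Meka and Rigollet (2020). Borgs, Chayes, Mertens and Nair (2009) proved the conjecture of Bauke, Franz and Mertens (2004) that neighboring levels and their partitions are asymptotically uncorrelated. We share their moment method, and we treat linearly dependent sign vectors with an idea of Odlyzko (1988). We need, however, matrix estimates for polynomially many partitions at once, under a market-clearing constraint. One of these is a weighted restricted isometry property in the sense of Rauhut and Ward (2016). Our use of it resembles the dual certificates of Cand\`es and Tao (2005).

\section{Exchange Economies and Informational Coverings: An Overview}\label{sec:model}

\subsection{Blocking and informational burden}

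There are $L\ge2$ goods and a set $N=\{1,\dots,n\}$ of agents. Agent $i$ has a utility function $u_i$ on $\R^L_+$ and an endowment $\omega_i$. For any family $(a_i)$ of numbers or vectors, write $a(S)=\sum_{i\in S}a_i$. An allocation $x$ is \emph{feasible} if $x(N)\le\omega(N)$. A nonempty coalition $S$ \emph{blocks} $x$ if there are bundles $(y_i)_{i\in S}$ with $y(S)\le\omega(S)$ and $u_i(y_i)\ge u_i(x_i)$ for all $i\in S$, at least one utility inequality being strict. The \emph{core} consists of the feasible allocations that no coalition blocks.

\begin{definition}[\textbf{Informational burden}]
A family of coalitions is an \emph{informational covering} of an economy $E$ if every feasible noncore allocation is blocked by a member of the family. The least size of a covering is $\mu(E)$. The \emph{individual burden} $\beta(E)$ is the least value of $\max_i|\mathcal S_i|$, where each $\mathcal S_i$ is a family of coalitions containing $i$ and $\bigcup_i\mathcal S_i$ is a covering. A coalition is \emph{indispensable} if it is the only coalition that blocks some feasible allocation.
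\end{definition}

In Liu's interpretation, $\mathcal S_i$ lists the coalitions whose feasible reallocations agent $i$ knows. An indispensable coalition belongs to every covering.

\subsection{Random economies}

Put $d=L-1$, and write $y'$ for the first $d$ coordinates of $y\in\R^L$. Prices are normalized as $p=(q,1)$ with $q\in\R^d_{++}$. Agent $i$ has utility $u_i=u_{\theta_i}$, where the taste $\theta_i$ lies in a compact metric space. The economy $E_n$ consists of the first $n$ terms of an independent and identically distributed sequence $(\theta_i,\omega_i)$.

\begin{itemize}
\item[\textbf{A1.}] \textbf{Smooth preferences.} The function $u_\theta(x)$ is jointly continuous, quasiconcave in $x$, zero on the boundary of $\R^L_+$ and positive in its interior. In the interior it has jointly continuous first and second derivatives in $x$, its gradient is strictly positive, and its Hessian is negative definite on the orthogonal complement of the gradient.
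\end{itemize}
Under A1, demand $D_\theta(p,w)$ at wealth $w>0$ is single-valued, interior and continuously differentiable in $(p,w)$, and it and its derivative are jointly continuous. Competitive equilibria exist when endowments are interior, and they lie in the core. These facts are standard (Mas-Colell, 1985). We write $D_i=D_{\theta_i}$.
\begin{itemize}
\item[\textbf{A2.}] \textbf{Dispersed endowments.} Conditional on $\theta$, the endowment has a density $h_\theta$ on $\R^L$. These densities have a common Lipschitz constant and vanish outside a common compact subset of $\R^L_{++}$.
\item[\textbf{A3.}] \textbf{Regularity.} The mean excess demand $\bar z(q)=\E[(D_\theta(p,p\cdot\omega)-\omega)']$ has a nonsingular Jacobian at each of its zeros.
\end{itemize}

For example, let $u_\theta(x)=\prod_l x_l^{\theta_l}$, with $\theta$ in a compact subset of the open simplex. Then A1 holds, and A3 holds for every distribution satisfying A2. Indeed, $(q_l\bar z_l(q))_{l\le d}$ is an affine function of $q$ whose matrix is strictly diagonally dominant by columns.

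Throughout, $c$ and $C$ denote positive constants that may change from line to line and depend only on the primitives in A1--A3. Statements about $E_n$ are for all sufficiently large $n$. An event holds \emph{with overwhelming probability} if it fails with probability $O(n^{-a})$ for every $a>0$. We write $|\cdot|$, $|\cdot|_1$ and $\|\cdot\|$ for the Euclidean, $\ell^1$ and operator norms, and $\one$ for the vector of ones.

\section{A Motivating Example}\label{sec:example}

In Shapley's economy all agents share one continuous, strictly increasing, strictly concave and homothetic utility function over two goods. There are $k$ agents of type 1, endowed with $(1,0)$, and $k$ of type 2, endowed with $(0,1)$. Liu (2018, Theorem~2) proves that $\mu=2k+1$ for $k\ge3$. Suppose that one agent changes type.

\begin{proposition}[\textbf{One agent can make the burden exponential}]\label{prop:switch}
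Let $k\ge2$ be even, and consider Shapley's economy with $k+1$ agents of type 1 and $k-1$ of type 2. Every coalition with $k/2+1$ agents of type 1 and $k/2$ of type 2 is indispensable. Hence, with $n=2k$,
\[
\mu\ \ge\ \binom{k+1}{k/2+1}\binom{k-1}{k/2}=\Bigl(\frac4\pi+o(1)\Bigr)\frac{2^n}{n}.
\]
\end{proposition}

In the replica economy each mixed pair is exactly self-sufficient, which is why pairs are so informative. After the change no proper coalition is self-sufficient, and exponentially many coalitions tie for being closest to it. Both the linear and the exponential answer rest on exact coincidences among net trades. Assumption A2 removes such coincidences.

\section{Nearly Self-Sufficient Coalitions}\label{sec:geometry}

\subsection{Transfers and the cost of leaving the market}

Fix a compact set $X\subset\R^L_{++}$; the Appendix specifies how large it must be. An allocation $x$ is \emph{supported} if $x(N)=\omega(N)$, all $x_i$ lie in $X$, and $x_i=D_i(p,p\cdot x_i)$ for a common price vector $p$. Its \emph{transfers} and \emph{net trades} are
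\[
\tau_i=p\cdot(x_i-\omega_i),\qquad \zeta_i=(x_i-\omega_i)'.
\]
Both sum to zero over $N$. A competitive equilibrium has $\tau=0$.

\begin{proposition}[\textbf{Quadratic blocking criterion}]\label{prop:block}
Under A1--A2 there are constants $c_1,C_1>0$, depending also on $X$, such that for every supported allocation and every coalition $S$:
\begin{itemize}
\item[(i)] if $S$ blocks, then $\tau(S)<-c_1|\zeta(S)|^2/n$;
\item[(ii)] if $|S|\ge n/4$, $|\zeta(S)|+|\tau(S)|\le\sqrt n$ and $\tau(S)<-C_1|\zeta(S)|^2/n$, then $S$ blocks.
\end{itemize}
\end{proposition}

\subsection{The geometry of nearly self-sufficient coalitions}

Given an equilibrium, let $Z$ be the $n\times d$ matrix whose rows are its net trades $z_i$. A division of $N$ into two nonempty coalitions is represented by an element of
\[
\cV=\{\sigma\in\{-1,1\}^n:\ \sigma_n=1,\ \sigma\ne\one\}.
\]
The two \emph{sides} of $\sigma$ are $\{i:\sigma_i=1\}$ and $\{i:\sigma_i=-1\}$. If $a(N)=0$, the sums of $a$ over the two sides are $\pm\frac12\sum_i\sigma_ia_i$. Define
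\[
Y_\sigma=Z^\top\sigma,\qquad \cA(s)=\{\sigma\in\cV:|Y_\sigma|\le s\},\qquad r=\sqrt n\,(n2^{-n})^{1/d}.
\]
Thus $Y_\sigma$ measures the trade between the two sides. The exponentially small number $r$ is the scale at which $\cA(s)$ has about $n$ elements. Call $s$ \emph{dyadic} if $s=2^jr$ for an integer $j$. Finally, for $\sigma\in\cV$ and $\cB\subseteq\cV$, put
\[
\rho_\sigma=|Y_\sigma|/r,\qquad \wt(\cB)=\sum_{\sigma\in\cB}(1+\rho_\sigma^4).
\]

\begin{proposition}[\textbf{Nearly self-sufficient coalitions look random}]\label{prop:geometry}
Under A1--A2 there are a constant $\delta>0$ and a power of two $K\ge1$ such that, with overwhelming probability, every equilibrium of $E_n$ has the following properties.
\begin{itemize}
\item[(P1)] All $|z_i|\le K$, and $Z^\top Z\succeq(n/K)I$. Every $\sigma\in\cA(nr)$ satisfies $|Y_\sigma|\ge e^{-\sqrt n}r$ and $|\ip\sigma\one|\le n^{2/3}$.
\item[(P2)] For every dyadic $s\in[n^{-1/(2d)}r,1]$,
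\[K^{-1}n(s/r)^d\le|\cA(s)|\le Kn(s/r)^d.\]
\item[(P3)] For every dyadic $s\in[Kr,1]$ and every $w=t+Z\pi\in\R^n$ with $Z^\top t=0$,
\[
K^{-1}\bigl(|t|^2+s^2|\pi|^2\bigr)\le\frac1{|\cA(s)|}\sum_{\sigma\in\cA(s)}\ip\sigma w^2\le K|w|^2 .
\]
\item[(P4)] Whenever $\wt(\cB)\le\delta n$, all eigenvalues of the Gram matrix of $\cB\cup\{\one\}$ lie in $[3n/4,5n/4]$.
\end{itemize}
\end{proposition}

Property (P3) says that these coalitions jointly detect every pattern of transfers, and it drives the upper bound. Property (P4) says that none of them can be imitated by a family of others of small total weight, and it drives the lower bound. A single coalition meets the weight limit in (P4) up to $\rho_\sigma$ of order $n^{1/4}$. By (P2), the number of such coalitions is of order $n^{1+d/4}$.

\section{Informational Burden in Heterogeneous Economies}\label{sec:main}

The first step is to confine the unblocked allocations with linearly many coalitions.

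\begin{proposition}[\textbf{Localization}]\label{prop:local}
Under A1--A3, with overwhelming probability there is a family $\cK_1$ of at most $Cn$ coalitions with the following properties. It contains $N$, and each of its members is a singleton or has at least $n/4$ agents. Every feasible $x$ that no member blocks is supported. Moreover, for some equilibrium $x^*$ with net-trade matrix $Z$, the transfers of $x$ satisfy $\tau=t+Z\pi$ with $Z^\top t=0$ and
\[
|t|\le Cr^2/n,\qquad|\pi|\le Cr/n,\qquad\sum_i|x_i-x_i^*|\le Cr .
\]
\end{proposition}

Our main result counts the coalitions that are needed to finish the task.

\begin{theorem}[\textbf{The informational burden of a heterogeneous market}]\label{th:main}
Fix $L\ge2$ and a distribution of agents satisfying A1--A3. There are constants $c,C>0$ such that the following hold with overwhelming probability, and hence almost surely for all large $n$.
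\begin{itemize}
\item[(i)] The minimum informational burden satisfies
\[c\,n^{(L+3)/4}\le\mu(E_n)\le C\,n^{(L+3)/4}.\]
\item[(ii)] The individual burden satisfies
\[c\,n^{(L-1)/4}\le\beta(E_n)\le C\,n^{(L-1)/4}.\]
\item[(iii)] At least $c\,n^{(L+3)/4}$ coalitions $S$ with $\bigl||S|-n/2\bigr|\le n^{2/3}$ are indispensable.
\end{itemize}
\end{theorem}

A covering of optimal order is simple to describe. To $\cK_1$, add every coalition whose net trade at some equilibrium is at most a large constant times $n^{1/4}r$. With a small constant in place of the large one, the proper coalitions selected by this rule are all indispensable.

The theorem needs very little heterogeneity. Let everyone have utility $\sqrt{x_1x_2}$, and draw endowments from a fixed Lipschitz density concentrated on two arbitrarily small interior discs near $(1,0)$ and $(0,1)$. This noisy counterpart of Shapley's economy has burden of order $n^{5/4}$. Further variety in tastes or endowments, within A1--A3, changes only the constants. Each additional good raises the exponent by $1/4$.

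The division of informational labor also changes. In the replica economy two large coalitions are needed, and all the others can be small. Here a minimum covering must devote a fixed positive fraction of its members to coalitions containing about half of the population. What survives from the replica economy is that almost all of the $2^n-1$ coalitions can be ignored.

\section*{Appendix: Proofs}
\addcontentsline{toc}{section}{Appendix: Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:switch}]
We use two facts from Liu (2018, Lemma~4 and the text before it). The common preference has a concave representation $v\ge0$ that is homogeneous of degree one and satisfies $v(y+\tilde y)>v(y)+v(\tilde y)$ for nonzero nonproportional bundles. A coalition $S$ blocks $x$ if and only if $v(\omega(S))>\sum_{i\in S}v(x_i)$.

Write $k=2j$, $\Omega=\omega(N)=(2j+1,2j-1)$ and $P=(j+1,j)$. Let
\[
\iota(y)=(2j+1)y_2-(2j-1)y_1 .
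\]
Then $\iota(\Omega)=0$ and $\iota(P)=1$, so $\Omega$ and $P$ form a basis of $\mathbb Z^2$. Take a supergradient $p$ of $v$ at $\Omega$, and put $g(y)=p\cdot y-v(y)$. By homogeneity, $g\ge0$ and $g(\Omega)=0$. If $y$ is not proportional to $\Omega$, then $g(y)>g(y+\Omega)\ge0$.

Define payoffs $U_i=p\cdot\omega_i-g(P)\iota(\omega_i)$. A coalition with $\omega(S)=y$ has slack
\[
U(S)-v(y)=g(y)-g(P)\iota(y).
\]
This is zero for $y=\Omega$ and $y=P$. We claim that it is positive for every other coalition. The coordinates of $\Omega$ are coprime, so such a $y$ is not proportional to $\Omega$. This settles the case $\iota(y)\le0$. If $\iota(y)\ge1$, write $\iota(y)P=y+t\Omega$ with $t\in\mathbb Z$. Since $y_1\le2j+1$, we have $t\ge0$, and $t=0$ would force $y=P$. Hence $t\ge1$ and $\iota(y)g(P)=g(y+t\Omega)<g(y)$, proving the claim. In particular, all $U_i>0$.

Fix $S^*$ with $\omega(S^*)=P$. Put $a_i=|S^*|/n-1_{S^*}(i)+\lambda\iota(\omega_i)$, choosing $\lambda$ so that $a(S^*)=-1$. Then $a(N)=0$. Every other $S$ with $\omega(S)=P$ has $a(S)=-1+|S^*\setminus S|\ge0$. For small $\varepsilon>0$, the allocation $x_i=(U_i+\varepsilon a_i)\Omega/v(\Omega)$ is feasible, and only $S^*$ has negative slack at it. So $S^*$ is indispensable. Stirling's formula gives the asymptotic count.
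\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:block}]
Let $y\in X$, and let $p$ be the normalized gradient of $u=u_\theta$ at $y$. Put $\psi(a)=a^2/(1+a)$, which is increasing and convex for $a\ge0$. Uniformly in $\theta$ and $y$,
\begin{align}
|b|\le c\ \text{ and }\ p\cdot b>C|b'|^2\quad&\Longrightarrow\quad u(y+b)>u(y),\label{eq:better}\\
u(y+b)\ge u(y)\quad&\Longrightarrow\quad p\cdot b\ge c\,\psi(|b|).\label{eq:costly}
\end{align}
The first follows from Taylor's formula and $|b|^2\le C(|b'|^2+(p\cdot b)^2)$. For the second, quasiconcavity gives $p\cdot b\ge0$, while A1 and compactness give $b^\top\nabla^2u(y)b\le-c|b|^2+C(p\cdot b)^2$. Taylor's formula then yields $p\cdot b\ge c|b|^2$ for $|b|\le a_0$, where $a_0$ is a small constant. For larger $b$, apply this to $a_0b/|b|$, using quasiconcavity.

(i) Suppose that $S$ blocks through $(y_i)$. By monotonicity we may assume $y(S)=\omega(S)$. By \eqref{eq:costly} and Jensen's inequality,
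\[
-\tau(S)=\sum_{i\in S}p\cdot(y_i-x_i)\ge c\sum_{i\in S}\psi(|y_i-x_i|)\ge c|S|\,\psi\bigl(|\zeta(S)|/|S|\bigr).
\]
The last expression is at least $c|\zeta(S)|^2/n$, because $|\zeta(S)|/|S|\le C$. Also $-\tau(S)>0$, because some $y_i\ne x_i$. Halving the constant makes the inequality strict.

(ii) Give each member the bundle $x_i+b$, where $b=(\omega(S)-x(S))/|S|$. Then $|b|\le C/\sqrt n$ and $p\cdot b>C_1|b'|^2/4$. If $C_1$ is large, \eqref{eq:better} applies.
\end{proof}

The next two lemmas reduce the problem to a neighborhood of an equilibrium. Let $\cK_0$ consist of $N$, the singletons and the coalitions $N\setminus\{i\}$.

\begin{lemma}[\textbf{Bounded transfers}]\label{lem:basic}
Under A1--A2 there are compact sets $X\subset\R^L_{++}$ and $\mathcal P\subset\R^d_{++}$, independent of $n$, such that every feasible allocation not blocked by a member of $\cK_0$ is supported, with $q\in\mathcal P$ and $|\tau|_1\le C$. In particular, all equilibrium prices lie in $\mathcal P$.
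\end{lemma}

\begin{proof}
No singleton blocks, so $u_i(x_i)\ge u_i(\omega_i)\ge c$ and every bundle is interior. Since $N$ does not block, $x(N)=\omega(N)$ and all gradients are proportional to a common $p$. Thus $x_i=D_i(p,p\cdot x_i)$.

Let $\bar\omega$ bound $|\omega_i|_1$, and call $i$ \emph{modest} if $|x_i|_1\le2\bar\omega$. At least half of the agents are modest. Their bundles are bounded and have utility at least $c$, so they lie in a fixed compact subset of $\R^L_{++}$. Hence $q$ lies in a fixed compact set $\mathcal P$.

Suppose that $\tau_i>1$. Choose $\lambda\in(0,1)$ with $p\cdot(\lambda x_i-\omega_i)=1$, so that $|\lambda x_i-\omega_i|\le C$. The coalition $N\setminus\{i\}$ can keep its bundles and add $b=(\lambda x_i-\omega_i)/m$ to those of its $m\ge n/2-1$ modest members. Since $p\cdot b=1/m$ and $|b|\le C/m$, it blocks by \eqref{eq:better}, a contradiction. Hence all $\tau_i\le1$, and all bundles lie in a fixed compact set $X\subset\R^L_{++}$.

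Proposition~\ref{prop:block}(ii), applied to $N\setminus\{i\}$, now gives $\tau_i\le C/n$ for every $i$. Since $\tau(N)=0$, we obtain $|\tau|_1\le C$.
\end{proof}

\begin{lemma}[\textbf{Transfers and distance to equilibrium}]\label{lem:regular}
Assume A1--A3. After a fixed enlargement of $X$, the following hold with overwhelming probability. The economy has at most $C$ equilibria. For every $x$ as in Lemma~\ref{lem:basic} there is an equilibrium $x^*$ with
\begin{equation}\label{eq:near}
\sum_i|x_i-x^*_i|\le C|\tau|_1,\qquad\sum_i|x_i-x_i^*|^2\le C|\tau|^2 .
\end{equation}
Conversely, for every equilibrium $x^*$ and every $\tau$ with $\tau(N)=0$ and $|\tau|_1\le1/n$, some supported allocation with transfers $\tau$ satisfies \eqref{eq:near}.
\end{lemma}

\begin{proof}
The zeros of $\bar z$ are isolated. Choose a compact box $\mathcal P'\subset\R^d_{++}$ that contains $\mathcal P$ and has no zero on its boundary. Around the finitely many zeros $q^j\in\mathcal P'$, with Jacobians $H_j$, choose disjoint closed balls $B_j\subset\mathcal P'$ on which $\|I-H_j^{-1}\nabla\bar z\|\le1/4$.

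Let $\bar z_n$ be the average excess demand of $E_n$ in the first $d$ goods. Individual excess demands and their derivatives are uniformly bounded and equicontinuous on $\mathcal P'$. By Hoeffding's inequality on a finite net, $\bar z_n$ is within any prescribed $C^1$ distance of $\bar z$ with overwhelming probability. We may therefore assume three things: $|\bar z_n|\ge c$ off the balls; $T_j(q)=q-H_j^{-1}\bar z_n(q)$ is $\frac12$-Lipschitz on $B_j$; and $T_j$ moves $q^j$ by at most one eighth of the radius. Then $B_j$ contains exactly one equilibrium price $q^j_n$, which lies within a quarter of the radius of $q^j$, and $|\bar z_n(q)|\ge c|q-q^j_n|$ on $B_j$. Thus every $q\in\mathcal P'$ is within $C|\bar z_n(q)|$ of an equilibrium price.

Demand is uniformly Lipschitz on compact sets of prices and positive wealths. Transfers $\tau$ therefore change average excess demand by at most $C|\tau|_1/n$. Markets clear at $x$, so its price is within $C|\tau|_1/n$ of an equilibrium price. Hence $|x_i-x_i^*|\le C(|\tau_i|+|\tau|_1/n)$, which gives \eqref{eq:near}.

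For the converse, replace $\bar z_n$ in $T_j$ by the average excess demand with transfers $\tau$. The new map sends a ball of radius $C|\tau|_1/n$ about $q_n^j$ into itself, so it has a fixed point by Brouwer's theorem. At that price the first $d$ markets clear, and the last clears because $\tau(N)=0$. The bundles lie in a fixed compact set, and \eqref{eq:near} follows as before.
\end{proof}

From now on $X$, $c_1$ and $C_1$ are fixed. Proposition~\ref{prop:geometry} requires three further lemmas.

For a constant $F\ge1$, let $\mathcal F$ be the class of probability densities on $\R^d$ that are bounded by $F$, are $F$-Lipschitz and vanish outside the ball of radius $F$. On the space of $n\times d$ matrices whose rows sum to zero, define for $f\in\mathcal F$ the measure
\[
dQ_f=\prod_{i=1}^nf(z_i)\,dz_1\cdots dz_{n-1},\qquad z_n=-\sum_{i<n}z_i .
\]
It is at most $F$ times the law under which $z_1,\dots,z_{n-1}$ are independent with density $f$. A sequence of sets is \emph{negligible} if its $Q_f$-measure is $O(n^{-a})$ for every $a$, uniformly in $f\in\mathcal F$.

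The first lemma, an inequality of Kac--Rice type, removes the dependence created by equilibrium prices.

\begin{lemma}[\textbf{Removing the equilibrium price}]\label{lem:rice}
Under A1--A2 there is a constant $F$ such that, for every Borel set $\mathcal Z$ of matrices,
\[
\Pr(\text{some equilibrium of $E_n$ has }Z\in\mathcal Z)\le Cn^d\sup_{f\in\mathcal F}Q_f(\mathcal Z).
\]
\end{lemma}

\begin{proof}
Fix $q\in\mathcal P$ and $\theta$. An endowment is determined by its value $w$ and the desired net trade $z$ through $\omega=D_\theta(p,w)-(z,-q\cdot z)$. This change of variables preserves volume. So the net trade has conditional density
\[
f_{q,\theta}(z)=\int_0^\infty h_\theta\bigl(D_\theta(p,w)-(z,-q\cdot z)\bigr)\,dw .
\]
Only a fixed compact interval of values of $w$ contributes. By A2, $f_q=\E f_{q,\theta}$ lies in $\mathcal F$ for some $F$ independent of $q$.

Condition on $\theta_n$ and on the first $n-1$ agents, whose desired net trades are $z_i(q)$. Let $y(q)=-\sum_{i<n}z_i(q)$, and let $Z(q)$ have rows $z_1(q),\dots,z_{n-1}(q),y(q)$. If $q$ is an equilibrium price, then its net-trade matrix is $Z(q)$, and for some $w$
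\[
\omega_n=\Phi(q,w):=D_{n}(p,w)-\bigl(y(q),-q\cdot y(q)\bigr).
\]
The Jacobian matrix of $\Phi$ has $d$ columns of size $O(n)$ and one of size $O(1)$. By the area formula, the conditional probability that $\omega_n$ lies in the image of $\{(q,w):q\in\mathcal P,\ Z(q)\in\mathcal Z\}$ is at most
\[
Cn^d\int_{\mathcal P}\int 1_{\mathcal Z}(Z(q))\,h_{\theta_n}(\Phi(q,w))\,dw\,dq
=Cn^d\int_{\mathcal P}1_{\mathcal Z}(Z(q))\,f_{q,\theta_n}(y(q))\,dq .
\]
The expectation of the right side is $Cn^d\int_{\mathcal P}Q_{f_q}(\mathcal Z)\,dq$.
\end{proof}

It thus suffices to show that (P1)--(P4) fail only on negligible sets. Fix $f\in\mathcal F$ and write $Q=Q_f$. All estimates below are uniform in $f$.

We will use the following coordinates. Suppose that $\one,\sigma^1,\dots,\sigma^m$ are linearly independent sign vectors, and let $\Gamma$ be the matrix with these rows. Choose a set $I$ of $m+1$ columns with $\det\Gamma_I\ne0$; then $|\det\Gamma_I|\ge1$. The vectors $Y_{\sigma^1},\dots,Y_{\sigma^m}$ and $(z_i)_{i\notin I}$ are linear coordinates on the space of matrices whose rows sum to zero. In these coordinates $Q$ has density $|\det\Gamma_I|^{-d}\prod_{i}f(z_i)$. Integrating out $(z_i)_{i\notin I}$ shows that
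\begin{equation}\label{eq:density}
(Y_{\sigma^1},\dots,Y_{\sigma^m})\ \text{ has $Q$-density at most }\ F^{m+1}|\det\Gamma_I|^{-d}.
\end{equation}

Next we compare the sums $Y_\sigma$ with independently perturbed ones. Put
\[
R=e^{-\sqrt n},\qquad \tilde Y_\sigma=Y_\sigma+RG_\sigma ,
\]
where the $G_\sigma$ are independent standard Gaussian vectors in $\R^d$. Let $\tilde Q$ be the product of $Q$ and their law. Given $Z$, the $\tilde Y_\sigma$ are independent. Although $R$ is far larger than $r$, moments of low order barely register the perturbation.

\begin{lemma}[\textbf{Comparison with independent coalitions}]\label{lem:compare}
Let $M_0=2^ns^d\ge1$. Let $\Psi(\sigma,y)$ and $J(Z)$ be symmetric matrices of a common order at most $2n$. Suppose that $\Psi$ is measurable, vanishes for $|y|>s$ and has norm at most $n^{C}/M_0$. Suppose that $J$ has norm at most $1$ and is $C$-Lipschitz. Put
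\[
W=\sum_{\sigma\in\cV}\Psi(\sigma,Y_\sigma)-J(Z),\qquad\tilde W=\sum_{\sigma\in\cV}\Psi(\sigma,\tilde Y_\sigma)-J(Z).
\]
If $\tilde Q(\|\tilde W\|>1/4)\le Ce^{-c\sqrt n}$, then $Q(\|W\|>1/2)\le Cn2^{-\log^2n}$, uniformly in $s$.
\end{lemma}

\begin{proof}
Let $k\le5\log^2n$, and expand $\tr W^k$. A term is specified by the ordered tuple $(\sigma^1,\dots,\sigma^m)$ of distinct sign vectors occurring in it, where $m\le k$, and by one of at most $(k+1)^k$ patterns of occurrence. It has the form $T(Z;Y_{\sigma^1},\dots,Y_{\sigma^m})$. The function $T(Z;y)$ vanishes unless all $|y_j|\le s$. Its absolute value and its Lipschitz constant in $Z$ are at most $n^{Ck}M_0^{-m}$. The corresponding term of $\tr\tilde W^k$ is the same function evaluated at the $\tilde Y_{\sigma^j}$.

\smallskip\noindent\emph{Step 1: Independent tuples.} Suppose that $\one,\sigma^1,\dots,\sigma^m$ are linearly independent. Use the coordinates above, and write $Z(y)$ for the matrix determined by $y=(y_1,\dots,y_m)$ and fixed $(z_i)_{i\notin I}$. After the substitution $y\mapsto y-RG$, the $\tilde Q$-integral of the perturbed term is
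\[
|\det\Gamma_I|^{-d}\,\E_G\iint T\bigl(Z(y-RG);y\bigr)\prod_{i\in I}f\bigl(z_i(y-RG)\bigr)\,dy\prod_{i\notin I}f(z_i)\,dz_i .
\]
The $Q$-integral of the unperturbed term is this expression with $R=0$. By Cramer's rule, the entries of $\Gamma_I^{-1}$ are at most $m!$ in absolute value, so $Z(y)$ is $n^{Ck}$-Lipschitz in $y$. The inner integrands therefore differ by at most $R|G|n^{Ck}M_0^{-m}$, on a set of $y$ of volume at most $(Cs^d)^m$. There are at most $2^{nm}$ tuples. In total, independent tuples contribute at most $n^{Ck}$ to each integral in absolute value, and at most $Rn^{Ck}$ to their difference.

\smallskip\noindent\emph{Step 2: Dependent tuples.} Suppose that the span of $\one,\sigma^1,\dots,\sigma^m$ has dimension $\ell+1$ with $\ell<m$. At the cost of a factor $2^k$ in the count, assume that $\one,\sigma^1,\dots,\sigma^\ell$ is a basis. Then $\sigma^{\ell+1}=a_0\one+\sum_{j\le\ell}a_j\sigma^j$. At least two coefficients are nonzero, because no two elements of $\cV\cup\{\one\}$ are proportional.

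The vector $a$ solves a nonsingular system of $\ell+1$ equations with all data in $\{\pm1\}$. So it has at most $2^{(\ell+1)(\ell+2)}$ possible values. For fixed $a$, at most three quarters of all $\varepsilon\in\{\pm1\}^{\ell+1}$ satisfy $|\sum_ja_j\varepsilon_j|=1$. Indeed, varying two signs with nonzero coefficients produces at least three distinct sums. By symmetry, the same fraction applies with $\varepsilon_0=1$. Each of the $n$ coordinates of the basis must pass this test. Finally, a subspace of dimension $\ell+1$ contains at most $2^{\ell+1}$ sign vectors. The number of tuples is therefore at most $2^{Ck^2}(3/4)^n2^{n\ell}$.

By \eqref{eq:density}, the event that the first $\ell$ sums have norm at most $s$ has measure at most $F(Cs^d)^\ell$. Conditioning on the $G_\sigma$ gives the same bound for the perturbed sums. Since $M_0^{-m}\le M_0^{-\ell}$, dependent tuples contribute at most $(3/4)^n\exp(C\log^4n)$ to either integral.

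\smallskip\noindent\emph{Step 3: Conclusion.} Take $k=2\lceil\log^2n\rceil$. Steps 1 and 2, applied to $k$ and $2k$, give
\[
\int\tr W^k\,dQ\le\int\tr\tilde W^k\,d\tilde Q+e^{-\sqrt n/2},\qquad\int\tr\tilde W^{2k}\,d\tilde Q\le n^{Ck}.
\]
Split the integral of $\tr\tilde W^k$ according to whether $\|\tilde W\|\le1/4$. The first part is at most $2nF4^{-k}$. The second is at most $e^{-c\sqrt n}$, by the hypothesis, the Cauchy--Schwarz inequality and $(\tr\tilde W^k)^2\le2n\tr\tilde W^{2k}$. As $k$ is even, Markov's inequality gives
\[
Q(\|W\|>1/2)\le2^k\int\tr W^k\,dQ\le Cn2^{-k}.\qedhere
\]
\end{proof}

Let $V=\int zz^\top f(z)\,dz$. Since $f$ is bounded and has bounded support, $cI\preceq V\preceq CI$. Put $\kappa=(2\pi n)^{-d/2}(\det V)^{-1/2}$. Given $Z$, let $\Pi$ be the orthogonal projection onto its column space. For a function $g$ on $\{\pm1\}^n$, let $\phi_g$ be the density of the signed measure
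\[
B\longmapsto\E\bigl[g(\sigma)\,1_B(Z^\top\sigma+RG)\bigr],
\]
where $\sigma$ is uniform on $\{\pm1\}^n$ and $G$ is an independent standard Gaussian vector.

\begin{lemma}[\textbf{Local limit estimates}]\label{lem:llt}
Outside a set of $Q$-measure at most $Ce^{-c\sqrt n}$, we have $Z^\top Z\succeq cnI$ and, uniformly in $Z$, in $|y|\le1$ and in unit vectors $w\in\R^n$,
\[
\phi_1(y)=\kappa(1+o(1)),\qquad\phi_{\ip\sigma w}(y)=o(\kappa),\qquad\phi_{\ip\sigma w^2}(y)=\kappa\bigl(1-|\Pi w|^2+o(1)\bigr).
\]
For the same matrices, $\phi_{\exp\ip\sigma w}(y)\le C\kappa e^{|w|^2}$ for all $y$ and all $w\in\R^n$.
\end{lemma}

\begin{proof}
Call $Z$ \emph{good} if all $|z_i|\le F$, $\|Z^\top Z/n-V\|\le n^{-1/4}$, and
\begin{equation}\label{eq:sine}
\sum_i\sin^2(\xi\cdot z_i)\ge cn\min(1,|\xi|^2)\qquad\text{for all }|\xi|\le R^{-2}.
\end{equation}
By Hoeffding's inequality for the first $n-1$ rows, the second condition fails on a set of measure at most $Ce^{-c\sqrt n}$. The first two conditions imply \eqref{eq:sine} for $|\xi|\le1/F$. For $|\xi|\ge1/F$, the set $\{|z|\le F:|\sin(\xi\cdot z)|\le\varepsilon\}$ has volume at most $C\varepsilon$, so $\int\sin^2(\xi\cdot z)f(z)\,dz\ge c$. Apply Hoeffding's inequality on a net of small constant mesh, which has $e^{O(\sqrt n)}$ points. This gives \eqref{eq:sine} for these $\xi$ outside a set of measure $Ce^{-cn}$.

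Fix a good $Z$, and put $a=Z\xi$. By Fourier inversion,
\[
\phi_g(y)=(2\pi)^{-d}\int e^{-\mathrm i\xi\cdot y-R^2|\xi|^2/2}\,\E\bigl[g(\sigma)e^{\mathrm i\ip\sigma a}\bigr]\,d\xi .
\]
For $g=1,\ip\sigma w,\ip\sigma w^2$, expand $g$ into monomials. Each resulting expectation contains at least $n-2$ factors $\cos a_i$. So the full expectation has modulus at most $n\exp(1-\frac12\sum_i\sin^2a_i)$. By \eqref{eq:sine}, the region $n^{-2/5}\le|\xi|\le R^{-2}$ contributes $o(\kappa)$. The Gaussian factor gives the same bound for $|\xi|>R^{-2}$.

For $|\xi|\le n^{-2/5}$, the three expectations equal $\prod_i\cos a_i$ multiplied respectively by
\[
1,\qquad\mathrm i\sum_iw_i\tan a_i,\qquad1+\sum_iw_i^2\tan^2a_i-\Bigl(\sum_iw_i\tan a_i\Bigr)^2 .
\]
In this region $\max_i|a_i|=o(1)$, the factor $e^{-\mathrm i\xi\cdot y-R^2|\xi|^2/2}$ is $1+o(1)$, and
\[
\prod_i\cos a_i=(1+o(1))e^{-|Z\xi|^2/2},\qquad\sum_iw_i\tan a_i=\ip w{Z\xi}+o(1).
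\]
Moreover, $(2\pi)^{-d}\int e^{-|Z\xi|^2/2}d\xi=\kappa(1+o(1))$. Under the corresponding Gaussian law, $\ip w{Z\xi}$ has mean zero and variance $|\Pi w|^2$, and $|\xi|>n^{-2/5}$ has probability $o(1)$. The three estimates follow.

For the last assertion, use
\[
|\cosh(w_i+\mathrm ia_i)|^2=\cosh^2w_i-\sin^2a_i\le\exp(2w_i^2-\sin^2a_i).
\]
The inequality holds because $\cosh^2w_i\le e^{w_i^2}$ and $\cosh^{-2}w_i\ge1-w_i^2$. The expectation in the inversion formula thus has modulus at most $\exp(|w|^2-\frac12\sum_i\sin^2a_i)$. Integrate this bound, using \eqref{eq:sine} for $|\xi|\le R^{-2}$ and the Gaussian factor elsewhere.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:geometry}]
By Lemma~\ref{lem:rice}, we may work under $Q$. Note that $2^nr^d=n^{1+d/2}$.

\smallskip\noindent\emph{Step 1: Property (P1).} The bounds on $Z$ follow from the support of $f$ and Lemma~\ref{lem:llt}. By \eqref{eq:density}, $Q(|Y_\sigma|\le s)\le Cs^d$ for each $\sigma\in\cV$. Sum this over all $\sigma$, with $s=e^{-\sqrt n}r$. Then sum it, with $s=nr$, over the at most $2^{n+1}\exp(-n^{1/3}/2)$ vectors having $|\ip\sigma\one|>n^{2/3}$. Both sums are smaller than any power of $n$.

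\smallskip\noindent\emph{Step 2: Property (P2).} There are $O(n)$ relevant dyadic scales, so we may fix one. Put
\[
M=2^{n-1}\kappa\operatorname{vol}\{y:|y|\le s\}.
\]
This is within constant factors of $n(s/r)^d$, which is at least $\sqrt n$. Fix a good $Z$. By Lemma~\ref{lem:llt} and the symmetry $(\sigma,G)\mapsto(-\sigma,-G)$, the expected number of $\sigma\in\cV$ with $|\tilde Y_\sigma|\le s$ is $(1+o(1))M$. Omitting $\sigma=\one$ is harmless here and in Step 3, since its probability is at most $C(s/R)^d=o(M/n)$.

By independence, this number is within $M/4$ of $M$ except with probability $2e^{-cM}$. Apply Lemma~\ref{lem:compare} with the scalars $\Psi=M^{-1}1_{\{|y|\le s\}}$ and $J=1$. Outside a negligible set,
\begin{equation}\label{eq:count}
M/2\le|\cA(s)|\le3M/2 .
\end{equation}

\smallskip\noindent\emph{Step 3: Property (P3).} Put $v(\sigma,y)=(\sigma,\sqrt{d+2}\,y/s)\in\R^{n+d}$ and
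\[
\Psi(\sigma,y)=M^{-1}1_{\{|y|\le s\}}\,vv^\top,\qquad J(Z)=\begin{pmatrix}(I_n+ZZ^\top)^{-1}&0\\0&I_d\end{pmatrix}.
\]
These satisfy the size conditions of Lemma~\ref{lem:compare}. The map $J$ is Lipschitz, as one sees by differentiating and using $\|(I+ZZ^\top)^{-1}Z\|\le1/2$.

Fix a good $Z$. Then $(I+ZZ^\top)^{-1}=I-\Pi+O(1/n)$ in operator norm. The uniform law on the unit ball of $\R^d$ has covariance $I_d/(d+2)$. The three estimates of Lemma~\ref{lem:llt} therefore give $\|\E_G\tilde W\|=o(1)$.

For a unit vector $\alpha\in\R^{n+d}$, consider the independent variables
\[
X_\sigma=1_{\{|\tilde Y_\sigma|\le s\}}\ip{v(\sigma,\tilde Y_\sigma)}\alpha^2 .
\]
The last assertion of Lemma~\ref{lem:llt} shows that, for every real $\lambda$,
\[
\sum_{\sigma\in\cV}\E_G\Bigl[1_{\{|\tilde Y_\sigma|\le s\}}e^{\lambda\ip{v(\sigma,\tilde Y_\sigma)}\alpha}\Bigr]\le CMe^{2\lambda^2}.
\]
Hence $\sum_\sigma\E_GX_\sigma^j\le MC^jj!$ for all $j\ge2$. Under this moment condition, Bernstein's inequality bounds the probability that $|\sum_\sigma(X_\sigma-\E_GX_\sigma)|>M/16$ by $2e^{-cM}$.

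Take a union bound over a $\frac14$-net of the unit sphere with at most $9^{n+d}$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on such a net. If $s\ge Kr$ and $K$ is large, then $M/n$ is large, and so $\|\tilde W\|\le1/4$ except with probability $e^{-n}$. Lemma~\ref{lem:compare} now gives $\|W\|\le1/2$ outside a negligible set.

For the upper bound in (P3), evaluate the quadratic form at $(w,0)$ and use \eqref{eq:count}. For the lower bound, evaluate it at $\alpha=(t,s\pi/\sqrt{d+2})$. This vector satisfies $J\alpha=\alpha$ and $\ip{v(\sigma,Y_\sigma)}\alpha=\ip\sigma{t+Z\pi}$.

\smallskip\noindent\emph{Step 4: Property (P4).} For $\cB\subseteq\cV$, let $\Gamma$ have the elements of $\cB\cup\{\one\}$ as rows. Call $\cB$ \emph{skewed} if $\|\Gamma\Gamma^\top-nI\|>n/4$. This notion does not involve $Z$.

We use the following consequence of Vershynin (2018, Theorem~4.6.1). There is an absolute $c_0>0$ such that the Gram matrix of at most $c_0n$ independent uniform sign vectors is within $n/4$ of $nI$, except with probability $2e^{-c_0n}$. Multiplying all the vectors coordinatewise by the first preserves their Gram matrix and turns the first into $\one$. So for $m+1\le c_0n$, the number of skewed sets of size $m$ is at most
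\begin{equation}\label{eq:skewed}
2e^{-c_0n}\,2^{nm}/m!\,.
\end{equation}

If (P4) fails, some inclusion-minimal skewed set $\cB$ has weight at most $\delta n$. Its size $m$ satisfies $1\le m\le\delta n$. We claim that every minimal skewed set admits a choice of columns $I$ with
\begin{equation}\label{eq:minor}
(\det\Gamma_I)^2\ge n^{-3}(n/4)^{m+1}\Big/\binom n{m+1}.
\end{equation}
If $m\le2$, the right side is at most $1$. The claim then holds because two or three pairwise nonproportional sign vectors are linearly independent. If $m\ge3$, split $\cB\cup\{\one\}$ into three parts, each meeting $\cB$. Split a coefficient vector accordingly as $\alpha=\alpha_1+\alpha_2+\alpha_3$. With $H=\Gamma\Gamma^\top-nI$,
\[
\alpha^\top H\alpha=\sum_{a<b}(\alpha_a+\alpha_b)^\top H(\alpha_a+\alpha_b)-\sum_a\alpha_a^\top H\alpha_a .
\]
Each term omits an element of $\cB$. Minimality therefore gives $|\alpha^\top H\alpha|\le\frac{3n}4|\alpha|^2$, so $\det\Gamma\Gamma^\top\ge(n/4)^{m+1}$. The Cauchy--Binet formula yields \eqref{eq:minor}.

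For $\lambda\ge1$, \eqref{eq:density} and \eqref{eq:minor} give
\begin{align*}
Q(\wt(\cB)\le\delta n)&\le e^{\lambda\delta n}\int e^{-\lambda\wt(\cB)}\,dQ
\le e^{\lambda\delta n}F^{m+1}|\det\Gamma_I|^{-d}(Ce^{-\lambda}r^d)^m\\
&\le Fn^{3d/2}e^{\lambda\delta n}\binom n{m+1}^{d/2}\bigl(Ce^{-\lambda}n2^{-n}\bigr)^m,
\end{align*}
where $C$ does not depend on $\lambda$ or $\delta$. Multiply by \eqref{eq:skewed} and sum over $m\le\delta n$. For small $\delta$, the set on which (P4) fails has measure at most
\[
2Fn^{3d/2}\exp\Bigl(n\bigl[-c_0+Ce^{-\lambda}+\lambda\delta+d\,\delta\log\tfrac e{2\delta}\bigr]\Bigr).
\]
Choose $\lambda$ large and then $\delta$ small, so that the bracket is at most $-c_0/2$.
\end{proof}

The remaining arguments are deterministic. We work on the event where the conclusions of Proposition~\ref{prop:geometry} and Lemma~\ref{lem:regular} hold.

\begin{proof}[Proof of Proposition~\ref{prop:local}]
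\emph{Step 1: The family.} Let $m$ be a constant to be chosen, and put $c_2=(8K)^{-1/2}$. Fix an equilibrium, a dyadic $s\in[Kr,1]$ and a unit vector $\nu\in\R^d$. Apply the lower bound in (P3) to $w=Z\nu$. Since $|Y_\sigma|\le s$ on $\cA(s)$, a fraction at least $1/(2K)$ of $\cA(s)$ satisfies $|\nu\cdot Y_\sigma|\ge2c_2s$. By the upper bound in (P3), for each sign vector $w$ at most a fraction $Kn^{-1/3}$ of $\cA(s)$ satisfies $|\ip\sigma w|>n^{2/3}$.

We can therefore choose successively $\sigma^1,\dots,\sigma^m\in\cA(s)$ with $|\nu\cdot Y_{\sigma^j}|\ge2c_2s$, whose inner products with each other and with $\one$ are at most $n^{2/3}$ in absolute value. Call these vectors a \emph{probe}. Their Gram matrix has norm at most $2n$, so
\begin{equation}\label{eq:probe}
\sum_{j=1}^m\ip{\sigma^j}w^2\le2n|w|^2\qquad(w\in\R^n).
\end{equation}
Choose a probe for each equilibrium, each dyadic $s\in[Kr,1]$ and each $\nu$ in a fixed finite $c_2$-net of the unit sphere.

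Let $\cK_1$ consist of $\cK_0$, both sides of all probe vectors, and both sides of all elements of $\cA(Kr)$ at every equilibrium. By (P2), $|\cK_1|=O(n)$. By (P1) and the construction, all members other than singletons have at least $n/4$ agents.

\smallskip\noindent\emph{Step 2: A quadratic inequality.} In Steps 2 and 3 the constants $C$ do not depend on $m$ or on the parameter $\varepsilon$ introduced below. Let $x$ be feasible and not blocked by any member of $\cK_1$. By Lemmas~\ref{lem:basic} and~\ref{lem:regular}, it is supported, $|\tau|_1\le C$, and \eqref{eq:near} holds for some equilibrium. Let $Z$ be that equilibrium's net-trade matrix.

Write $\tau=t+Z\pi$ with $\pi=(Z^\top Z)^{-1}Z^\top\tau$. Let $\Delta$ be the matrix with rows $\zeta_i-z_i$, and let $|\Delta|$ be its Frobenius norm. By (P1) and \eqref{eq:near},
\begin{equation}\label{eq:apriori}
|t|\le C,\qquad n|\pi|\le C,\qquad|\Delta|^2\le C(|t|^2+n|\pi|^2).
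\end{equation}
If $\sigma$ is a probe vector for this equilibrium or lies in $\cA(Kr)$, then neither of its sides blocks. Both sides have bounded net trade and bounded transfer. Proposition~\ref{prop:block}(ii) therefore gives
\begin{equation}\label{eq:twoside}
|\ip\sigma\tau|\le\frac{C_1}n\bigl(|Y_\sigma|^2+|\Delta^\top\sigma|^2\bigr).
\end{equation}
By (P3), the average of $|\Delta^\top\sigma|^2$ over $\cA(Kr)$ is at most $K|\Delta|^2$. Its maximum is at most $n|\Delta|^2$. So the average of $|\Delta^\top\sigma|^4$ is at most $Kn|\Delta|^4$. Take root mean squares in \eqref{eq:twoside} and apply the lower bound in (P3):
\[
|t|+r|\pi|\le C\bigl(r^2/n+|\Delta|^2/\sqrt n\bigr).
\]
Substitute \eqref{eq:apriori} and absorb the term $C|t|^2/\sqrt n$ on the left. This yields
\begin{equation}\label{eq:quadratic}
|t|+r|\pi|\le C\bigl(r^2/n+\sqrt n\,|\pi|^2\bigr).
\end{equation}

\smallskip\noindent\emph{Step 3: Excluding intermediate scales.} Put $a=n|\pi|$, and suppose that $a\ge n^{1/3}r$. Then \eqref{eq:quadratic} and \eqref{eq:apriori} give $|t|\le Ca^2n^{-3/2}$ and $|\Delta|^2\le Ca^2/n$.

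For a small constant $\varepsilon$, take the dyadic $s\in(\varepsilon a/2,\varepsilon a]$. It lies in $[Kr,1]$, since $a\le C$ and $n$ is large. Take the probe at this scale whose direction is within $c_2$ of $\pi/|\pi|$. Each of its vectors satisfies $|\pi\cdot Y_{\sigma^j}|\ge c_2s|\pi|$. Now $\pi\cdot Y_\sigma=\ip\sigma\tau-\ip\sigma t$. Averaging over the probe and using \eqref{eq:twoside} and \eqref{eq:probe}, we obtain
\[
\frac{c_2\varepsilon}2\,\frac{a^2}n\le\frac{C_1s^2}n+\frac{2C_1|\Delta|^2}m+\sqrt{\frac{2n}m}\,|t|\le C\bigl(\varepsilon^2+m^{-1/2}\bigr)\frac{a^2}n .
\]
This is impossible if $\varepsilon$ is chosen small and then $m$ large.

Hence $|\pi|<rn^{-2/3}$. The last term of \eqref{eq:quadratic} is then at most $Cn^{-1/6}r|\pi|$ and can be absorbed. Thus $|t|+r|\pi|\le Cr^2/n$. Finally, $|\tau|_1\le\sqrt n|t|+Kn|\pi|\le Cr$, and \eqref{eq:near} gives the remaining bound.
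\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{Step 1: A small covering.} Let $B\ge1$ be a constant. Form $\cK$ by adding to $\cK_1$ both sides of all elements of $\cA(Bn^{1/4}r)$ at every equilibrium. By (P2), $|\cK|=O(n^{1+d/4})$, and $1+d/4=(L+3)/4$.

Let $x$ be feasible and not blocked by any member of $\cK$. Take the equilibrium given by Proposition~\ref{prop:local}. A coalition $S\notin\cK$ is a side of some $\sigma\in\cV$ with $|Y_\sigma|>Bn^{1/4}r$. By Proposition~\ref{prop:local}, $|\zeta(S)|\ge|Y_\sigma|/2-Cr\ge|Y_\sigma|/4$, and
\[
|\tau(S)|\le\sqrt n\,|t|+|\pi||Y_\sigma|\le\frac Cn\bigl(\sqrt n\,r^2+r|Y_\sigma|\bigr)\le\frac CB\,\frac{|\zeta(S)|^2}n ,
\]
with $C$ independent of $B$. For large $B$, Proposition~\ref{prop:block}(i) shows that $S$ does not block. So $x$ is in the core, and $\cK$ is a covering.

\smallskip\noindent\emph{Step 2: A direction that singles out one coalition.} Fix an equilibrium. Choose a negative power of two $\rho$ with $K\rho^d\le\delta/4$. Then choose $\Lambda$ with $2(1+\rho^{-4})/\Lambda^2\le\delta/4$. Let $\sigma^0\in\cA(bn^{1/4}r)$, where $b\in(0,1)$ is a constant with $b^4\le\delta/4$. Thus $\wt(\{\sigma^0\})\le\delta n/2$.

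Let $\eta$ be the point nearest to $\sigma^0$ in the polyhedron
\[
\bigl\{w\in\R^n:\ \ip\one w=0,\quad|\ip\sigma w|\le\Lambda\sqrt n\,\rho_\sigma^2\ \text{ for all }\sigma\in\cV\setminus\{\sigma^0\}\bigr\}.
\]
The polyhedron contains $0$. Hence $\ip{\sigma^0}\eta\ge|\eta|^2$ and $|\eta|\le\sqrt n$. Let $\cB$ be the set of $\sigma\in\cV\setminus\{\sigma^0\}$ whose constraint is tight at $\eta$. We claim that $\wt(\cB)\le\delta n/2$.

Each $\sigma\in\cB$ satisfies $\Lambda\sqrt n\rho_\sigma^2=|\ip\sigma\eta|\le n$, so its weight is at most $1+n/\Lambda^2\le\delta n/2$. If the claim fails, some $\cB'\subseteq\cB$ therefore has weight in $(\delta n/2,\delta n]$. By (P4),
\[
\Lambda^2n\sum_{\sigma\in\cB'}\rho_\sigma^4=\sum_{\sigma\in\cB'}\ip\sigma\eta^2\le\tfrac54n|\eta|^2\le2n^2 .
\]
By (P2), at most $K\rho^dn$ elements of $\cV$ have $\rho_\sigma\le\rho$. Consequently
\[
\wt(\cB')\le K\rho^dn+(1+\rho^{-4})\sum_{\sigma\in\cB'}\rho_\sigma^4\le\delta n/2,
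\]
a contradiction. This proves the claim.

By the optimality conditions for $\eta$, the vector $\sigma^0-\eta$ lies in the span of $\cB\cup\{\one\}$. So $\eta$ is a linear combination of $\cB\cup\{\sigma^0,\one\}$ in which $\sigma^0$ has coefficient one. Since $\wt(\cB\cup\{\sigma^0\})\le\delta n$, (P4) gives
\begin{equation}\label{eq:certificate}
\ip{\sigma^0}\eta\ge|\eta|^2\ge3n/4 .
\end{equation}

\smallskip\noindent\emph{Step 3: An allocation with a single objector.} Put $\gamma=c_1/(8\Lambda)$ and $\tau=-\gamma r^2n^{-3/2}\eta$. Then $\tau(N)=0$ and $|\tau|_1\le\gamma r^2$. Lemma~\ref{lem:regular} provides a supported allocation $x$ with these transfers and with $\sum_i|\zeta_i-z_i|\le Cr^2$. By (P1), every $\sigma\in\cV$ has $|Y_\sigma|\ge e^{-\sqrt n}r$, which is much larger than $r^2$. Hence each side $S$ of each $\sigma\in\cV$ satisfies
\[
0<|Y_\sigma|/4\le|\zeta(S)|\le|Y_\sigma| .
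\]
If $\sigma\ne\sigma^0$, the constraints on $\eta$ give
\[
|\tau(S)|\le\frac{\gamma\Lambda|Y_\sigma|^2}{2n}\le\frac{c_1|\zeta(S)|^2}n ,
\]
so $S$ does not block, by Proposition~\ref{prop:block}(i). Let $S^0=\{i:\sigma^0_i=1\}$. By \eqref{eq:certificate} and $|Y_{\sigma^0}|^2\le b^2\sqrt n\,r^2$,
\[
\tau(S^0)\le-\frac{\gamma r^2}{4\sqrt n}\le-\frac\gamma{4b^2}\,\frac{|\zeta(S^0)|^2}n .
\]
Neither $N$ nor $N\setminus S^0$ blocks, because their total transfers are nonnegative. The constant $\gamma$ does not depend on $b$, so we may require $\gamma/(4b^2)>C_1$. By (P1), $\bigl||S^0|-n/2\bigr|\le n^{2/3}$. Proposition~\ref{prop:block}(ii) now shows that $S^0$ blocks $x$.

Thus $S^0$ is indispensable. Replacing $\tau$ by $-\tau$ shows the same for $N\setminus S^0$. By (P2), there are at least $cn^{1+d/4}$ choices of $\sigma^0$. This proves (iii) and, together with Step 1, proves (i).

\smallskip\noindent\emph{Step 4: Individual burden.} Clearly $\beta(E_n)\ge\mu(E_n)/n$. For the upper bound, assign each singleton in $\cK$ to its member. Assign the other coalitions one at a time, each to a member who currently holds the fewest. Each of these coalitions has at least $n/4$ members, so the chosen member holds at most $4|\cK|/n$ coalitions beforehand. Hence $\beta(E_n)\le4|\cK|/n+1$, which proves (ii). The almost-sure statement follows from the Borel--Cantelli lemma.
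\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Anderson, R. M. (1987). Gap-minimizing prices and quadratic core convergence. \emph{Journal of Mathematical Economics} 16, 1--15.

Anderson, R. M. (1992). The core in perfectly competitive economies. In \emph{Handbook of Game Theory}, Vol.~1, Chapter~14. North-Holland.

Barman, S., and F. Echenique (2019). The Edgeworth conjecture with small coalitions and approximate equilibria in large economies. arXiv:1905.05165.

Bauke, H., S. Franz, and S. Mertens (2004). Number partitioning as a random energy model. \emph{Journal of Statistical Mechanics}, P04003.

Borgs, C., J. Chayes, S. Mertens, and C. Nair (2009). Proof of the local REM conjecture for number partitioning I: Constant energy scales. \emph{Random Structures \& Algorithms} 34, 217--240.

Cand\`es, E., and T. Tao (2005). Decoding by linear programming. \emph{IEEE Transactions on Information Theory} 51, 4203--4215.

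Cheng, H.-C. (1981). What is the normal rate of convergence of the core? (Part I). \emph{Econometrica} 49, 73--83.

Costello, K. P. (2009). Balancing Gaussian vectors. \emph{Israel Journal of Mathematics} 172, 145--156.

Debreu, G. (1975). The rate of convergence of the core of an economy. \emph{Journal of Mathematical Economics} 2, 1--7.

Debreu, G., and H. Scarf (1963). A limit theorem on the core of an economy. \emph{International Economic Review} 4, 235--246.

Granot, D., F. Granot, and W. R. Zhu (1998). Characterization sets for the nucleolus. \emph{International Journal of Game Theory} 27, 359--374.

Greenberg, J., S. Weber, and A. Yamazaki (2007). On blocking coalitions: Linking Mas-Colell with Grodal--Schmeidler--Vind. \emph{Journal of Mathematical Economics} 43, 615--628.

Grodal, B. (1975). The rate of convergence of the core for a purely competitive sequence of economies. \emph{Journal of Mathematical Economics} 2, 171--186.

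Hayek, F. A. (1945). The use of knowledge in society. \emph{American Economic Review} 35, 519--530.

Karmarkar, N., R. M. Karp, G. S. Lueker, and A. M. Odlyzko (1986). Probabilistic analysis of optimum partitioning. \emph{Journal of Applied Probability} 23, 626--645.

Liu, S. (2018). How much must individuals know? Local knowledge and the scale of markets. arXiv:1802.04595. First posted in 2018; references are to the revised version with this title.

Mas-Colell, A. (1978). A note on the core equivalence theorem: How many blocking coalitions are there? \emph{Journal of Mathematical Economics} 5, 207--215.

Mas-Colell, A. (1979). A refinement of the core equivalence theorem. \emph{Economics Letters} 3, 307--310.

Mas-Colell, A. (1985). \emph{The Theory of General Economic Equilibrium: A Differentiable Approach}. Cambridge University Press.

Odlyzko, A. M. (1988). On subspaces spanned by random selections of $\pm1$ vectors. \emph{Journal of Combinatorial Theory, Series A} 47, 124--133.

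Ostroy, J. M. (1980). The no-surplus condition as a characterization of perfectly competitive equilibrium. \emph{Journal of Economic Theory} 22, 183--207.

Rauhut, H., and R. Ward (2016). Interpolation via weighted $\ell_1$ minimization. \emph{Applied and Computational Harmonic Analysis} 40, 321--351.

Schmeidler, D. (1972). A remark on the core of an atomless economy. \emph{Econometrica} 40, 579--580.

Shapley, L. S. (1975). An example of a slow-converging core. \emph{International Economic Review} 16, 345--351.

Turner, P., R. Meka, and P. Rigollet (2020). Balancing Gaussian vectors in high dimension. \emph{Conference on Learning Theory}.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

Yan, T., and A. D. Procaccia (2021). If you like Shapley then you'll love the core. \emph{AAAI Conference on Artificial Intelligence}.

\endgroup
\end{document}
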